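# A TRICHOTOMY FOR OPTIMISTIC MIN-MAX LEARNING OVER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines when the benefit of optimism survives decentralization. We consider linear time-invariant distributed strategies that use one new gradient per iteration, on games with condition number $\kappa$. Outside a degenerate boundary case, we prove that every such strategy, at its best step size, has iteration complexity of order exactly $\kappa$, $\kappa^{4/3}$ or $\kappa^{2}$. A test on two matrices decides which. Strategies of the first kind also converge on convex-concave games. The others diverge on some bilinear game for every step size. The test shows that diffusion optimistic learning is of the first kind if and only if its combination matrix is firmly nonexpansive. It also shows that a single one-way link moves optimistic gradient tracking to the exponent $4/3$, and it yields simple repairs for both methods.

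***Index Terms*—** Minimax optimization, optimistic algorithm, diffusion strategy, gradient tracking, directed networks, lower bounds.

## 1. INTRODUCTION

The optimistic gradient method [3] has two advantages over gradient descent-ascent. It converges on convex-concave games, including bilinear ones [4], and it reduces the iteration complexity on strongly convex-strongly concave games from order $\kappa^2$ to order $\kappa$ [5].

Cai, Alghunaim and Sayed [1, 2] combined this method with diffusion over left-stochastic networks to obtain diffusion optimistic learning (DOL). Their theory treats nonconvex-PL risks with small step sizes. The advantage of optimism is shown in [1] by an experiment on a bilinear game, which lies outside that theory and in which all agents have the same risk. Bias-corrected variants based on exact diffusion and gradient tracking are left for future work in [2]. This raises a basic question: for which strategies, and over which networks, does optimism keep its two advantages?

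For *minimization*, the picture is well understood. Diffusion tolerates any primitive left-stochastic matrix and is more stable than consensus [6, 7]. Gradient tracking and push-pull converge over directed graphs once the step size is small [10–12]. EXTRA, exact diffusion and related dynamics [8, 9, 17] can fail on particular directed networks.

For *games*, the available results are mostly sufficient conditions for individual algorithms. The works [13, 14] solve convex-concave problems with symmetric combination matrices. The work [15] obtains an upper bound of order $\kappa^{4/3}$ for an extragradient tracking method. The work [16] attains order $\kappa$, also over time-varying directed networks, with specially designed and tuned recursions.

We instead classify the strategies themselves. The contributions are as follows: i) we prove matching upper and lower bounds that leave only the exponents $1$, $4/3$ and $2$, and we find the order of the largest stable step size; ii) we show that the exponent is $1$ precisely when the strategy can handle convex-concave games; iii) we extend the bounds to single-sample gradients without smoothness of the loss; and iv) we compute the exponents in Table 1. Each lower bound holds on the *given* network, rather than on a worst-case one.

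**Table 1.** Complexity with optimistic gradients and combination matrix $A$ (see Section 4).

| Strategy | Order $\kappa$ | Otherwise |
|---|---|---|
| Diffusion (DOL) | iff $\lVert 2A^\top-I\rVert\le1$ | $\kappa^2$ |
| Consensus | always | – |
| Gradient tracking | iff $A$ is balanced | $\kappa^{4/3}$ |
| Exact diffusion, when internally stable | iff $A$ is balanced | $\kappa^{4/3}$ |
| Push-pull | only if (21) holds | $\kappa^2$ if (21) fails |
| Repeated tracking | always | – |

Describing distributed algorithms by transfer functions is an idea from [18, 19]. The principle that stability against all lossless loads requires passivity comes from control theory [20]. Here the loads are local to each agent and of bounded size, and the exponent is determined by the order at which passivity fails.

Section 2 describes the strategies, Section 3 proves the classification, and Section 4 applies it. Section 5 concludes.

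## 2. PROBLEM FORMULATION

A network of $K$ agents seeks a saddle point of

$$J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y),\qquad p_k>0,\quad \sum_{k}p_k=1. \tag{1}$$

Let $z=\mathrm{col}\{x,y\}$ and $F_k=\mathrm{col}\{\nabla_xJ_k,-\nabla_yJ_k\}$. For $Z=\mathrm{col}\{z_k\}$, write $F(Z)=\mathrm{col}\{F_k(z_k)\}$. Matrices of size $K\times K$ act blockwise on such network vectors. Their norms and adjoints refer to the inner product

$$\langle U,V\rangle=\sum_kp_k\,u_k^*v_k .$$

We call a network vector *consensual* if its blocks are equal, and write it as $\mathbb 1z$. The matrix $\Pi=\mathbb 1p^\top$ is the orthogonal projector onto the consensual vectors. The centroid of $Z_i$ is $z_{c,i}=\sum_kp_kz_{k,i}$.

### 2.1. Linear Strategies

**Single agent scenario:** The optimistic method is

$$Z_i=Z_{i-1}-\mu g_i,\qquad g_i\triangleq2F(Z_{i-1})-F(Z_{i-2}),$$

where gradients before time $0$ are set to zero. Unrolled, it gives weight $2$ to the newest gradient and weight $1$ to each older one.

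**Multi-agent scenario:** With a left-stochastic matrix $A$, DOL is the recursion $Z_i=A^\top(Z_{i-1}-\mu g_i)$. Unrolled from a consensual $Z_0$, it takes the form

$$Z_i=Z_0-\mu\sum_{n=1}^{i}\Gamma_nF(Z_{i-n}). \tag{2}$$

We call any sequence of real $K\times K$ matrices $\{\Gamma_n\}$ a *strategy*. The sequence encodes both the algorithm and the network. It may involve any amount of memory, several combination matrices, and any fixed number of exchanges per iteration. The strategy is held fixed, while $\mu$ may be tuned freely.

## 3. CONVERGENCE RESULTS

Throughout, $c$, $C$ and the constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are positive and depend only on the strategy.

### 3.1. Assumptions

**Assumption 1.** *Each $J_k$ is $\nu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, where $\nu\ge0$, and each $F_k$ is $L$-Lipschitz.* □

We denote this class of games, in all dimensions, by $\mathcal G(\nu,L)$, and set $\kappa=L/\nu$. Each $F_k$ is then $\nu$-strongly monotone.

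**Assumption 2.** *The matrices $\Gamma_n$ converge to $\Pi$ exponentially fast.* □

In other words, every gradient eventually reaches all agents with the weight prescribed by (1). It follows that

$$\Gamma(w)\triangleq\sum_{n\ge1}\Gamma_nw^n=\frac{1+w}{2(1-w)}\Pi+S(w),\qquad S(w)=S_0+(1-w)S_1+(1-w)^2R(w), \tag{3}$$

where $S$ and $R$ are analytic on a disk of radius larger than one, and

$$S_0=-\tfrac12\Pi+\sum_{n\ge1}(\Gamma_n-\Pi),\qquad S_1=-\sum_{n\ge1}n(\Gamma_n-\Pi).$$

Any limit of (2) is a *fixed point*, meaning a vector $Z^\star$ such that

$$\Pi F(Z^\star)=0,\qquad Z^\star+\mu S_0F(Z^\star)\ \text{ is consensual}. \tag{4}$$

The strategy is *exact* if $S_0$ maps $\ker\Pi$ into the consensual vectors. In that case, the fixed points are the vectors $\mathbb 1z^\star$ with $z^\star$ a saddle point of $J$. Other strategies, such as DOL, generally have biased fixed points.

Introduce the quadratic form $q(f)=\langle f,S_0f\rangle$ on $\mathbb R^K$. When $q\ge0$, its zero set is the subspace $\mathcal V=\ker(S_0+S_0^*)$.

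**Definition 1.** *A strategy has **type 2** if $q(f)<0$ for some $f$. If instead $q\ge0$ and $\mathcal V\subseteq\ker\Pi$, it has*

- ***type 1** when $\langle f,S_1h\rangle=\langle h,S_1f\rangle$ for all $f,h\in\mathcal V$;*
- ***type 4/3** when this equality fails for some $f,h\in\mathcal V$ with $S_0f$ and $S_0h$ consensual.*

**Remark 1.** *Only boundary cases have no type. If $q$ is nondegenerate, the type is 1 or 2. For an exact strategy, $q$ vanishes on the hyperplane $\ker\Pi$, so $q\ge0$ forces either $\mathcal V=\ker\Pi$ or $q\equiv0$. Hence every exact strategy with $q\not\equiv0$ has a type. For one agent, $S_0=1/2$ with optimism and $S_0=-1/2$ without it.*

### 3.2. Main Results

We measure a run by its asymptotic factor

$$r=\limsup_{i\to\infty}\|Z_i-Z_{i-1}\|^{1/i}.$$

The iterates cannot converge with a geometric factor smaller than $r$, and $r>1$ means exponential divergence. All lower bounds use games of the form

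$$J_k(x,y)=\tfrac\nu2\|x\|^2-x^\top M_ky-\tfrac\nu2\|y\|^2+\text{linear terms}, \tag{5}$$

where $x$ and $y$ have at most four entries each and $J$ has a unique saddle point.

**Lemma 1.** *Let Assumption 2 hold and let $\mu=1$. There are constants $L_0,\epsilon_0,c_0>0$ such that:*

*(a) for $L\ge L_0$, some game in $\mathcal G(L,L)$ has $r>1$;*

*(b) for $0<\nu\le\epsilon_0$, some game in $\mathcal G(\nu,\nu)$ has $r\ge1-2\nu$;*

*(c) if the type is $\alpha\in\{4/3,2\}$, $0<\epsilon\le\epsilon_0$ and $0\le\nu\le c_0\epsilon^{\alpha/(\alpha-1)}$, then some game in $\mathcal G(\nu,\epsilon)$ has $r>1$.*

**Theorem 1.** *Under Assumptions 1–2, let the strategy have type $\alpha\in\{1,4/3,2\}$, and let $\kappa<\infty$ be sufficiently large.*

*(a) If $\mu L\le c\,\kappa^{1-\alpha}$, every game in $\mathcal G(\nu,L)$ has a unique fixed point, and*

$$\|Z_i-Z^\star\|^2\le16\Big(1+\frac{\mu\nu}{8}\Big)^{-i}D^2,\qquad D^2\triangleq\|Z_0-Z^\star\|^2+\frac{\|F(Z_0)\|^2}{L^2}. \tag{6}$$

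*(b) If $\mu L\ge C\kappa^{1-\alpha}$, the strategy diverges exponentially on some game in $\mathcal G(\nu,L)$.*

*(c) The best worst-case factor is*

$$\inf_{\mu>0}\ \sup_{\mathcal G(\nu,L),\,Z_0}r=1-\Theta(\kappa^{-\alpha}). \tag{7}$$

*That is, reaching accuracy $\varepsilon$ takes $\Theta(\kappa^\alpha\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, in the sense of (6)–(7).*

**Theorem 2.** *Let Assumptions 1–2 hold with $\nu=0$.*

*(a) A strategy of type 1 with $\mu L\le c$ converges to a fixed point whenever one exists. If the strategy is exact and $J$ has a saddle point, then all agents converge to the same saddle point, and*

$$\frac1T\sum_{i=1}^T\Big(\|\nabla_xJ(z_{c,i})\|^2+\|\nabla_yJ(z_{c,i})\|^2\Big)\le\frac{CD^2}{\mu^2T}. \tag{8}$$

*(b) For every $\mu>0$ and $L>0$, a strategy of type 4/3 or 2 diverges exponentially on some bilinear game in $\mathcal G(0,L)$ that has a unique saddle point.*

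To model sampled gradients, subtract $\mu\sum_{n=1}^i\Gamma_n'\boldsymbol\eta_{i-n}$ from the right-hand side of (2). Here $\{\Gamma'_n\}$ also satisfies Assumption 2, and $\{\boldsymbol\eta_i\}$ is a martingale difference sequence with $\mathbb E\|\boldsymbol\eta_i\|^2\le\sigma^2$. This covers the same-sample estimator of [1], for which $\Gamma'(w)=\Gamma(w)/(2-w)$. Constants may now also depend on $\{\Gamma_n'\}$.

**Corollary 1.** *With gradient noise, (6) holds in expectation with an additional term $C\mu\sigma^2/\nu$. The divergence statements hold for $\mathbb EZ_i$, whatever the batch size.*

### 3.3. Proof of Lemma 1

**Step 1: from singular points to games.** Let $\jmath=\sqrt{-1}$. Let $H_k=\nu I+\jmath B_k$ with $B_k$ Hermitian of size $d\le2$, and set $H=\mathrm{diag}\{H_k\}$. Suppose that

$$Z=-\Gamma(w_0)HZ \tag{9}$$

for some $Z\ne0$ and some $w_0\neq1$ in the disk where $S$ is analytic. We claim that some game (5) has $r\ge1/|w_0|$.

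Take the real symmetric matrices

$$M_k=\begin{bmatrix}\mathrm{Re}B_k&-\mathrm{Im}B_k\\ \mathrm{Im}B_k&\mathrm{Re}B_k\end{bmatrix},\qquad\text{so that}\qquad F_k(z)=\tilde H_kz+b_k,\quad \tilde H_k=\begin{bmatrix}\nu I&-M_k\\M_k&\nu I\end{bmatrix}.$$

The Lipschitz constant is at most $\nu+\max_k\|B_k\|$. There is a unique saddle point if $\nu>0$ or if $\sum_kp_kB_k$ is invertible.

With $\iota v=\mathrm{col}\{v,-\jmath v\}$, one has $M_k\iota v=\iota B_kv$ and $\tilde H_k\iota\iota v=\iota\iota H_kv$. By (9), $HZ$ is a nonzero null vector of $I+H\Gamma(w_0)$. Therefore $I+\tilde H\Gamma(w_0)$ is singular too. Choose a real vector $b$ outside its range, and start from $Z_0=0$. Recursion (2) gives the power series identity

$$\big(I+\tilde H\Gamma(w)\big)\Big(b+\sum_{i\ge1}\tilde H(Z_i-Z_{i-1})w^i\Big)=b .$$

If $r<1/|w_0|$, this identity extends analytically to $w_0$, contradicting the choice of $b$. This proves the claim.

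**Step 2: part (a).** Take $d=1$ and $H=LI$. On the unit disk,

$$\det(I+L\Gamma(w))=\sum_{n=0}^NL^n\sigma_n(w),\qquad \sigma_N\not\equiv0 .$$

Here $N\ge1$, because $\sigma_1=\mathrm{Tr}\,\Gamma$ has a pole at $1$. Also $\sigma_N(0)=0$, because $\Gamma(0)=0$. Divide by $L^N$ and let $L\to\infty$. By Hurwitz's theorem, the determinant has a zero with $|w_0|<1/2$ for all large $L$.

**Step 3: a reduced equation.** Put $s=2(1-w)/(1+w)$. Then $|w|<1$ if and only if $\mathrm{Re}\,s>0$, and

$$\Gamma=\Pi/s+S,\qquad S=S_0+sS_1+\mathcal O(|s|^2).$$

For small $H$ and $s$, define the analytic $d\times d$ matrix $E(s)$ by

$$\mathbb 1E(s)\xi=\Pi H(I+SH)^{-1}\mathbb 1\xi .$$

The Neumann series gives

$$E(s)=\sum_kp_kH_k-\sum_{k,\ell}p_k[S_0]_{k\ell}H_kH_\ell+\mathcal O\big(\|H\|^2(\|H\|+|s|)\big). \tag{10}$$

Suppose that $(sI+E(s))\xi=0$ with $s\ne0$ and $\xi\neq0$. Set $Z=(I+SH)^{-1}\mathbb 1\xi$ and $U=HZ$. Then $\Pi U=-s\mathbb 1\xi$ and $Z=\mathbb 1\xi-SU=-\Gamma U$, so (9) holds. Moreover, $\mathrm{Re}\langle U,Z\rangle=\nu\|Z\|^2$, which gives

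$$\|\xi\|^2\,\mathrm{Re}\,s=-\mathrm{Re}\langle U,SU\rangle-\nu\|Z\|^2 . \tag{11}$$

For part (b), take $d=1$ and $H_k=\nu$. By (10) and Rouché's theorem, there is a root $s=-\nu+\mathcal O(\nu^2)$. For small $\nu$, it satisfies $1/|w|=|2+s|/|2-s|\ge1-2\nu$.

**Step 4: part (c) for type 2.** Choose $f$ with $q(f)<0$. After perturbing and scaling it, we may assume $p^\top f\ne0$ and $|f_k|\le1/2$. Let $H_k=\nu+\jmath\epsilon f_k$ with $\nu\le|q(f)|\epsilon^2/2$. On $|s|\le\epsilon$, (10) reads

$$E(s)=\nu+\jmath\epsilon\,p^\top f+\epsilon^2q(f)+\mathcal O(\epsilon^3).$$

For small $\epsilon$, this has modulus less than $\epsilon$. By Rouché's theorem, $s+E(s)$ has a root in that disk, and

$$\mathrm{Re}\,s=|q(f)|\epsilon^2-\nu+\mathcal O(\epsilon^3)>0. \tag{12}$$

**Step 5: part (c) for type 4/3.** Take $f,h$ from Definition 1 and put $\phi=f+\jmath h$, scaled so that $|\phi_k|\le1/2$. Then

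$$t\triangleq\mathrm{Im}\langle\phi,S_1\phi\rangle=\langle f,S_1h\rangle-\langle h,S_1f\rangle\ne0 .$$

Also $q_0\triangleq q(\mathbb 1)>0$, since $\mathbb 1\notin\mathcal V$. Let $a=-t/(2q_0)$, let $\nu\le t^2\epsilon^4/(8q_0)$, and define

$$H_k=\nu I+\jmath a\epsilon^2\begin{bmatrix}1&0\\0&-1\end{bmatrix}+\epsilon G_k,\qquad G_k=\begin{bmatrix}0&-\bar\phi_k\\ \phi_k&0\end{bmatrix}.$$

Since $\phi\in\ker\Pi$, we have $\sum_kp_kG_k=0$. Since $S_0\phi$ and $S_0\bar\phi$ are consensual, the matrix $\sum_\ell[S_0]_{k\ell}G_\ell$ does not depend on $k$. Thus (10) becomes

$$E(s)=\jmath a\epsilon^2\,\mathrm{diag}\{1,-1\}+\mathcal O(\epsilon^3),\qquad |s|\le\epsilon .$$

For $|s|\le2|a|\epsilon^2$, it follows that

$$\det(sI+E(s))=(s+\jmath a\epsilon^2)(s-\jmath a\epsilon^2)+\mathcal O(\epsilon^5).$$

Rouché's theorem gives a root $s=-\jmath a\epsilon^2+\mathcal O(\epsilon^3)$. The second row of $sI+E(s)$ shows that its null vector can be taken as $\xi=\xi_0+\mathcal O(\epsilon)$, where $\xi_0=\mathrm{col}\{1,0\}$.

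Let $G=\mathrm{diag}\{G_k\}$. Because $S_0G\mathbb 1\xi$ is consensual,

$$Z=\mathbb 1\xi-\epsilon S_0G\mathbb 1\xi+\mathcal O(\epsilon^2)=\mathbb 1\zeta+\mathcal O(\epsilon^2)\quad\text{for some }\zeta=\xi_0+\mathcal O(\epsilon).$$

Consequently,

$$U=\epsilon\,G\mathbb 1\zeta+\jmath a\epsilon^2\,\mathbb 1\xi_0+\mathcal O(\epsilon^3).$$

The two coordinates of $G\mathbb 1\zeta$ are $-\zeta_2\bar\phi$ and $\zeta_1\phi$. Both are annihilated by $S_0+S_0^*$. Hence

$$\mathrm{Re}\langle U,S_0U\rangle=q_0a^2\epsilon^4+\mathcal O(\epsilon^5),$$

$$\mathrm{Re}\big(s\langle U,S_1U\rangle\big)=\mathrm{Re}\big(-\jmath a\epsilon^4\langle\phi,S_1\phi\rangle\big)+\mathcal O(\epsilon^5)=at\epsilon^4+\mathcal O(\epsilon^5).$$

The rest of $S$ contributes $\mathcal O(|s|^2\|U\|^2)=\mathcal O(\epsilon^6)$. Both $\|\xi\|$ and $\|Z\|$ equal $1+\mathcal O(\epsilon)$, so (11) yields

$$\mathrm{Re}\,s=\frac{t^2}{4q_0}\epsilon^4-\nu+\mathcal O(\epsilon^5)>0 . \tag{13}$$

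In Steps 4 and 5, $\sum_kp_kB_k$ is invertible, and $\nu+\|B_k\|\le\epsilon$ for small $\epsilon$. Step 1 completes the proof. □

### 3.4. Proofs of Theorems 1–2 and Corollary 1

We replace $F_k$ by $\mu F_k$, and so assume $\mu=1$. This leaves $\kappa$ and $D$ unchanged.

**Lower bounds.** If $L\ge L_0$, Lemma 1(a) gives divergence. This proves Theorem 1(b) for type 1. For the other types, let $L<L_0$ and $\epsilon=\min\{L,\epsilon_0\}$. We check the condition $\nu\le c_0\epsilon^{\alpha/(\alpha-1)}$ of Lemma 1(c).

- If $\epsilon=L$, it follows from $L\ge C\kappa^{1-\alpha}$ with $C$ large.
- If $\epsilon=\epsilon_0$, it follows from $\nu<L_0/\kappa$ with $\kappa$ large.

This proves Theorem 1(b). Lemma 1(c) with $\nu=0$ and the same $\epsilon$ proves Theorem 2(b).

For the remaining step sizes, $\nu\le C\kappa^{-\alpha}$, and Lemma 1(b) gives $r\ge1-2C\kappa^{-\alpha}$. This is one half of (7). The other half follows from (6), which we now prove.

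**Fixed point.** The step-size condition implies $L\le c$. It also gives $L^4\le c^3\nu$ for type 4/3 and $L^2\le c\nu$ for type 2.

When $\nu>0$, the map $F^{-1}$ is continuous and $(\nu/L^2)$-strongly monotone. Therefore

$$\Lambda\mapsto(I-\Pi)\big(F^{-1}(\Lambda)+S_0\Lambda\big)$$

is strongly monotone on $\ker\Pi$, because either $q\ge0$ or $\|S_0\|<\nu/L^2$. Its unique zero gives the unique solution $Z^\star=F^{-1}(\Lambda)$ of (4).

**Error recursion.** Let $Z^\star$ be a fixed point, and write $R(w)=\sum_nR_nw^n$. Choose $\rho\in(0,1)$ with $\|R_n\|\le C\rho^n$. Define

$$e_i=Z_i-Z^\star,\qquad u_i=F(Z_i)-F(Z^\star),\qquad\Delta_i=F(Z_i)-F(Z_{i-1}),$$

$$\psi_i=\sum_{n=0}^iR_n\Delta_{i-n},\qquad m_i=\sum_{n=0}^i\rho^n\|\Delta_{i-n}\|^2,$$

with $\Delta_0=F(Z_0)$. The vector

$$v_i=Z_0-Z^\star-S_0F(Z^\star)-\Pi\sum_{n=0}^iF(Z_n)$$

is consensual by (4). Substituting (3) into (2) gives

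$$e_i=v_i+\tfrac12\Pi u_i-S_0u_i-S_1\Delta_i-(\psi_i-\psi_{i-1}),\qquad v_i+\Pi u_i=v_{i-1}. \tag{14}$$

By Cauchy–Schwarz and $m_{i-1}\le m_i/\rho$, each of $\Delta_i,\Delta_{i-1},\psi_i,\psi_{i-1},\psi_{i-2}$ has norm at most $C\sqrt{m_i}$. Differencing (14) therefore gives, for $i\ge1$,

$$\|\Delta_i\|^2\le L^2\|e_i-e_{i-1}\|^2\le CL^2\big(\|\Pi u_i\|^2+m_i\big).$$

Put $\theta=(1-\rho)/(2\rho)$. Since $m_i=\rho m_{i-1}+\|\Delta_i\|^2$, for small $L$ we obtain

$$m_i-m_{i-1}\le-\theta m_i+CL^2\|\Pi u_i\|^2 . \tag{15}$$

**Energy function.** For a self-adjoint matrix $Y$ depending only on the strategy, and a weight $\omega$, set

$$V_i=\tfrac12\|v_i\|^2+\tfrac12\langle u_i,Yu_i\rangle+\langle u_i,\psi_i\rangle+\omega m_i .$$

We have $\|u_i\|\le L\|e_i\|$, and (14) gives $\|e_i-v_i\|\le C(L\|e_i\|+\sqrt{m_i})$. Thus, for small $L$ and for $\omega$ at least a constant $\omega_0$,

$$\tfrac18\big(\|e_i\|^2+\omega m_i\big)\le V_i\le2\big(\|e_i\|^2+\omega m_i\big). \tag{16}$$

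Insert (14) into $\nu\|e_i\|^2\le\langle u_i,e_i\rangle$, and use the identities

$$\begin{aligned}
\langle u_i,v_i+\tfrac12\Pi u_i\rangle&=\tfrac12\|v_{i-1}\|^2-\tfrac12\|v_i\|^2,\\
2\langle u_i,Y\Delta_i\rangle&=\langle u_i,Yu_i\rangle-\langle u_{i-1},Yu_{i-1}\rangle+\langle\Delta_i,Y\Delta_i\rangle,\\
\langle u_i,\psi_i-\psi_{i-1}\rangle&=\langle u_i,\psi_i\rangle-\langle u_{i-1},\psi_{i-1}\rangle-\langle\Delta_i,\psi_{i-1}\rangle .
\end{aligned}$$

Adding $\omega$ times (15) gives

$$V_i-V_{i-1}\le-\nu\|e_i\|^2-q(u_i)+\big|\langle u_i,(S_1-Y)\Delta_i\rangle\big|-(\theta\omega-C)m_i+C\omega L^2\|\Pi u_i\|^2, \tag{17}$$

where $q(u_i)=\langle u_i,S_0u_i\rangle$ and $C$ does not depend on $\omega$.

**The three types.** In each case we first choose $\omega_0$ large and then $c$ small. For types 1 and 4/3, let $W$ be the orthogonal projector onto $\mathcal V$. Since $\mathcal V\subseteq\ker\Pi$ and $q$ is positive definite on $\mathcal V^\perp$,

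$$\|\Pi u\|^2\le\|(I-W)u\|^2\le Cq(u). \tag{18}$$

*Type 1.* Take $\omega=\omega_0$ and $Y=WS_1+S_1^*W-WS_1W$. The matrix $WS_1W$ is self-adjoint by definition of the type. Hence $Y$ is self-adjoint and $W(S_1-Y)=0$. By (18), the third term on the right of (17) is at most $q(u_i)/2+Cm_i$, and the last term is at most $q(u_i)/4$.

*Type 4/3.* Take $\omega=\omega_0(1+L^2/\nu)$ and $Y=0$. The third term is at most $\frac\nu2\|e_i\|^2+C(L^2/\nu)m_i$. The quantity $\omega L^2=\omega_0(L^2+L^4/\nu)$ is small, so by (18) the last term is at most $q(u_i)$.

*Type 2.* Take $\omega$ and $Y$ as for type 4/3, and bound the third term in the same way. The second and last terms add up to at most $CL^2\|e_i\|^2\le\frac\nu4\|e_i\|^2$.

In all cases $\omega L^2\le1$, and

$$V_i-V_{i-1}\le-\frac\nu4\|e_i\|^2-\frac{\theta\omega}2m_i. \tag{19}$$

For type 1, the right-hand side has the extra term $-q(u_i)/4$, and $\nu=0$ is allowed. Since $\nu\le c\le2\theta$, (16) and (19) give $(1+\nu/8)V_i\le V_{i-1}$. Also $V_0\le2D^2$. This proves (6), and with it Theorem 1.

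**Convex-concave case.** For type 1 and $\nu=0$, summing (19) with its extra term and using (18) shows that $Z_i$ is bounded and

$$\sum_{i\ge1}\big(\|\Pi F(Z_i)\|^2+m_i\big)\le CD^2 . \tag{20}$$

By (14), $\|(I-\Pi)(Z_i+S_0F(Z_i))\|\le C\sqrt{m_i}\to0$. Every cluster point therefore satisfies (4). Build $V_i$ around one such point. It is nonincreasing, and by (16) it tends to zero along a subsequence. Hence the whole sequence $Z_i$ converges.

For an exact strategy, (14) also gives $\|(I-\Pi)Z_i\|\le C(\|\Pi u_i\|+\sqrt{m_i})$. Combining this with (20) and

$$\Big\|\sum_kp_kF_k(z_{c,i})\Big\|\le\|\Pi F(Z_i)\|+L\|(I-\Pi)Z_i\|$$

proves (8).

**Gradient noise.** The games (5) have affine gradients, so $\mathbb EZ_i$ obeys (2). The divergence statements follow.

For the upper bound, write

$$\Gamma'(w)=\frac{w}{1-w}\Pi+wX+(1-w)R'(w),$$

with $R'$ analytic beyond the unit disk. Three changes occur in (14):

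- a term $-X\boldsymbol\eta_{i-1}$ is added to $e_i$;
- the second relation becomes $v_i+\Pi u_i=v_{i-1}-\Pi\boldsymbol\eta_{i-1}$;
- $\psi_i$ gains a term with mean square at most $C\sigma^2$.

The vectors $v_{i-1}$ and $u_{i-1}$ are determined before $\boldsymbol\eta_{i-1}$ is drawn. Hence $\mathbb E\langle v_{i-1},\boldsymbol\eta_{i-1}\rangle=0$ and

$$|\mathbb E\langle u_i,X\boldsymbol\eta_{i-1}\rangle|=|\mathbb E\langle\Delta_i,X\boldsymbol\eta_{i-1}\rangle|\le\mathbb Em_i+C\sigma^2 .$$

In expectation, (15) therefore holds up to $CL^2\sigma^2$. Since $\omega L^2\le1$, (16), (17) and (19) hold up to $C\sigma^2$. Thus $(1+\nu/8)\mathbb EV_i\le\mathbb EV_{i-1}+C\sigma^2$. Iterating and restoring $\mu$ proves Corollary 1. □

## 4. APPLICATION TO EXISTING STRATEGIES

### 4.1. Classification

Let $A$ be primitive and left-stochastic with $Ap=p$, and write $P=A^\top$ and $\bar P=(I+P)/2$. Following [9], $A$ is *balanced* if $a_{\ell k}p_k=a_{k\ell}p_\ell$ for all $k,\ell$. This says that $P$ is self-adjoint. It fails as soon as one link is used in only one direction.

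Denote by $\mathcal T_P$ the tracking filter that maps $\{g_i\}$ to the sequence $d_i=Pd_{i-1}+g_i-g_{i-1}$, where $d_0=g_0=0$. Its transfer function is $(1-w)(I-wP)^{-1}$. With $Z_{-1}=Z_0$, we consider

$$\begin{aligned}
\text{DOL:}\quad&Z_i=P(Z_{i-1}-\mu g_i),\\
\text{consensus:}\quad&Z_i=PZ_{i-1}-\mu g_i,\\
\text{gradient tracking:}\quad&Z_i=PZ_{i-1}-\mu(\mathcal T_Pg)_i,\\
\text{exact diffusion:}\quad&Z_i=\bar P\big(2Z_{i-1}-Z_{i-2}-\mu(g_i-g_{i-1})\big),\\
\text{repeated tracking:}\quad&Z_i=PZ_{i-1}-\mu(\mathcal T_P^2g)_i .
\end{aligned}$$

The last recursion cascades two trackers, in the spirit of higher-order dynamic consensus [21]. It needs one exchange of three vectors per iteration.

We call exact diffusion *internally stable* if $I-w(2-w)\bar P$ is invertible on $\ker\Pi$ for $|w|\le1$. This holds for balanced $A$, since an eigenvalue $\lambda\in(0,1)$ of $\bar P$ gives roots with $|w|^2=1/\lambda$.

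**Corollary 2.**

*(a) DOL has type 1 if $\|2P-I\|\le1$, and type 2 otherwise.*

*(b) Consensus has type 1 for every $A$.*

*(c) Gradient tracking and internally stable exact diffusion are exact. They have type 1 if $A$ is balanced, and type 4/3 otherwise.*

*(d) Repeated tracking is exact and has type 1 for every $A$.*

*Proof.* In each case $\Gamma(w)$ commutes with $\Pi$. On consensual vectors it equals $w(2-w)/(1-w)$, and on $\ker\Pi$ it is analytic on the closed unit disk. Hence Assumption 2 holds, and

$$q(f)=\tfrac12\|\Pi f\|^2+q\big((I-\Pi)f\big).$$

It remains to work on $\ker\Pi$. There, the factor $w(2-w)=1-(1-w)^2$ affects neither $S_0$ nor $S_1$.

(a) Expanding $(I-wP)^{-1}P$ gives $S_0=(I-P)^{-1}P$ and $S_1=-S_0^2$. For $f=(I-P)v$ with $v\in\ker\Pi$,

$$q(f)=\langle(I-P)v,Pv\rangle=\tfrac14\big(\|v\|^2-\|(2P-I)v\|^2\big).$$

So $q\ge0$ if and only if $\|2P-I\|\le1$. In that case $S_0^*f=-S_0f$ on $\mathcal V$. Therefore $\langle f,S_1h\rangle=\langle S_0f,S_0h\rangle$ is symmetric on $\mathcal V$.

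(b) Here $S_0=(I-P)^{-1}$. For $f=(I-P)v\neq0$,

$$q(f)=\tfrac12\sum_{k,\ell}p_ka_{\ell k}(v_k-v_\ell)^2>0,$$

so $\mathcal V=\{0\}$.

(c) Here $S_0=0$ and $S_1=\chi(P)$, where $\chi(\lambda)=(1-\lambda)^{-2}$ for gradient tracking and $\chi(\lambda)=(1+\lambda)/(1-\lambda)$ for exact diffusion. Both functions have real coefficients and are injective on the open unit disk, which contains the spectrum of $P$ on $\ker\Pi$. Thus $P=\chi^{-1}(S_1)$, and $\chi^{-1}$ is real at real points. It follows that $S_1$ is self-adjoint if and only if $P$ is.

(d) Here $S_0=S_1=0$. □

**Remark 2.** *The condition in (a) holds whenever all $a_{kk}\ge1/2$, because $2P-I$ is then stochastic with invariant vector $p$. Replacing $A$ by $(I+A)/2$ therefore repairs DOL on every network. Under this condition, the stable range does not even depend on the network. Indeed, $P$ is firmly nonexpansive, so $P=(I+\mathcal M)^{-1}$ for a maximal monotone $\mathcal M$. DOL is then the forward-reflected-backward method for $\mathcal M+\mu F$, which converges for $\mu L<1/2$ whenever that operator has a zero [4, Theorem 2.5].*

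**Push-pull.** Let $\tilde A$ be a second primitive matrix whose columns sum to one. Let $\pi$ and $\tilde\pi$ be the Perron vectors of $A$ and $\tilde A$. Optimistic push-pull is the recursion

$$Z_i=PZ_{i-1}-\mu(\mathcal T_{\tilde A}g)_i .$$

After absorbing the factor $K\pi^\top\tilde\pi$ into $\mu$, it satisfies Assumption 2 with $p=\mathbb 1/K$. Define

$$\gamma=\sum_{n\ge0}(P^n-\mathbb 1\pi^\top)\tilde\pi,\qquad\tilde\gamma=\sum_{n\ge0}(\tilde A^n-\tilde\pi\mathbb 1^\top)^\top\pi .$$

**Corollary 3.** *Optimistic push-pull has type 2 unless*

$$\gamma+\tilde\gamma\in\mathrm{span}\{\mathbb 1\}. \tag{21}$$

*The variant $Z_i=PZ_{i-1}-\mu(\mathcal T_P\mathcal T_{\tilde A}^2g)_i$ is exact and has type 1 for all $A$ and $\tilde A$.*

*Proof.* Expanding $\frac{w(2-w)}{1-w}\mathcal T_P\mathcal T_{\tilde A}$ and normalizing gives

$$S_0=\tfrac12\Pi+\frac{\mathbb 1\tilde\gamma^\top+\gamma\mathbb 1^\top}{K\pi^\top\tilde\pi}.$$

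If (21) fails, $q$ is a product of two linearly independent linear forms, so it takes negative values.

For the variant, the transfer function is $\frac{w(2-w)}{1-w}\mathcal T_P^2\mathcal T_{\tilde A}^2$. The squared filters equal $\mathbb 1\pi^\top$ and $\tilde\pi\mathbb 1^\top$ up to $\mathcal O((1-w)^2)$. After normalization, $S_0=\Pi/2$, and $S_1$ has the form $\mathbb 1\beta^\top+\tilde\beta\mathbb 1^\top$. Hence $\langle f,S_1h\rangle=0$ on $\mathcal V=\ker\Pi$. □

Condition (21) fails, for instance, when $\tilde A=A$ is not doubly stochastic. In that case $\tilde\gamma=\gamma$ and $(I-P)\gamma=\pi-(\pi^\top\pi)\mathbb 1\neq0$.

### 4.2. Examples with the Averaging Rule

The experiment in [1] uses the averaging rule, in which each agent weights itself and its neighbors equally. On an undirected graph, $\langle v,Pv\rangle$ is then a positive multiple of $v^\top(I+\mathrm{Adj})v$, where $\mathrm{Adj}$ is the adjacency matrix. This form equals $-1$ when $v$ is $(1,-1,1)$ on an induced path and zero elsewhere. Therefore DOL with this rule has type 2 on *every* connected undirected graph that is not complete. Consensus has type 1 on the same networks, which reverses the stability ordering known for minimization [7].

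**Path with three agents.** Here $p=(2,3,2)/7$, and $(3,-4,3)$ is an eigenvector of $P$ with eigenvalue $-1/6$ and squared norm $12$. Take $J_1=J_3=4xy$ and $J_2=-3xy$, so that $J=xy$. For $f=(4,-3,4)$,

$$q(f)=\tfrac12-\tfrac{12}7=-\tfrac{17}{14}.$$

By (12), DOL has a mode that grows by the factor $1+\frac{17}{14}\mu^2+\mathcal O(\mu^3)$ per iteration. Gradient tracking has type 1 on this network.

**Directed ring with three agents.** Now $2P-I$ is a permutation matrix, so DOL has type 1, while gradient tracking has type 4/3. With $\phi_k=e^{2\pi\jmath k/3}$, we get $|t|=2/\sqrt3$ and $q_0=1/2$. By (13), the bilinear game of Step 5 has a mode that grows by the factor $1+\frac23\epsilon^4+\mathcal O(\epsilon^5)$.

## 5. CONCLUSION

We showed that the matrices $S_0$ and $S_1$ decide whether a distributed strategy keeps all of the benefit of optimism, part of it, or none of it. The corresponding complexities are $\kappa$, $\kappa^{4/3}$ and $\kappa^2$, and only the first class can handle convex-concave games. Diffusion reaches this class with larger self-weights, and gradient tracking reaches it with one more tracking stage.

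The bounds are sharp in $\kappa$ on each fixed network, but we have not optimized their dependence on the network. The classification does not cover the boundary cases of Remark 1, methods with several new gradients per iteration, or methods whose coefficients other than $\mu$ are tuned to $\kappa$.
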